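\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\F}{\mathbb{F}}
\newcommand{\wt}{\operatorname{wt}}

\title{A Short Proof for Distributed Computing with Channel Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aggarwal, Dani, Hayes and Saia showed that $n$ users can run any terminating asynchronous protocol over a synchronous network of private channels, even if an oblivious adversary flips an unknown, finite number $T$ of bits. With probability at least $1-\delta$, their simulation is correct, halts, and sends $O(L(1+\frac1\alpha\log(nL/\delta))+T)$ bits. Here $L$ is the length of the simulated transcript and $\alpha$ is its average message length.

We give a short, self-contained proof in the same model, using a simpler compiler. Silence is read as the zero of a finite field, and all authentication is done by one linear equation. We also prove their latency bound, with the average message length taken along each communication path. With the average taken over the whole transcript, as printed, that bound is false for their algorithm.
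\end{abstract}

\section{Introduction}

Suppose that the users of a network want to run a distributed protocol, and that an adversary corrupts their channels. She knows the protocol and the inputs. She cannot see the users' random bits, but she may flip any finite number of bits, and nobody knows this number in advance. She can even write a message of her choice onto a channel that nobody is using. Can the users still finish correctly, and stop, at a cost comparable to hers?

Aggarwal, Dani, Hayes and Saia~\cite{ADHS} showed that they can. Their proof combines algebraic manipulation detection (AMD) codes, error-correcting codes, an exchange of two keys, a statistical test for silence and a parity bit. It treats one-bit messages first, and then gives a second pair of procedures, with a second analysis, for longer messages. In all it uses fifteen lemmas and two imported theorems. The proof below uses six short lemmas, imports no theorem, and treats all message lengths at once.

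\paragraph{Our Problem and Result}
We are given an asynchronous protocol $\pi$ that terminates on noise-free channels. We must run it on a synchronous network of unknown topology. The adversary's flips are fixed independently of the users' random bits, and an unused channel repeats its last bit unless she pays to change it. Section~\ref{sec:model} has the details. We prove the main theorem of~\cite{ADHS}, with our compiler in place of theirs.

\begin{theorem}\label{thm:main}
Let $\pi$ be a terminating asynchronous protocol for $n\ge2$ users, and let $0<\delta<1$. In the model of Section~\ref{sec:model}, fix any finite set of $T$ (time, channel) pairs at which bits are flipped. With probability at least $1-\delta$, the protocol $\pi'$ of Algorithm~\ref{alg:main} satisfies all of the following.
\begin{enumerate}
\item Every user stops in finite time, holding his part of a valid transcript of $\pi$.
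\item If this transcript has $L$ bits and average message length $\alpha$, the number of bits sent is
\[
O\left(L\left(1+\frac1\alpha\log\frac{nL}{\delta}\right)+T\right).
\]
\item The number of time steps until the last user stops is
\[
O\left(\max_p\left\{\Lambda_p\left(1+\frac1{\alpha_p}\log\frac{n(L+T)}{\delta}\right)+T_p\right\}\right).
\]
Here $p$ ranges over the communication paths of the simulated execution, $\Lambda_p$ is the latency of $p$, $\alpha_p$ is the average message length on $p$, and $T_p$ counts the flips on the edges of $p$.
\end{enumerate}
\end{theorem}

The hidden constants are absolute. The users need to know $\delta$ and $n$, or a polynomial upper bound on $n$. They do not need $L$, $T$, $\alpha$ or the topology. In item~3, \cite{ADHS} prints $\alpha$ where we have $\alpha_p$. Section~\ref{sec:rate} shows why their statement needs this correction.

\subsection{Related Work}

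\paragraph{Interactive Communication}
Coding for interactive protocols began with Schulman~\cite{Sch}, and was extended to networks by Rajagopalan and Schulman~\cite{RS}. Censor-Hillel, Gelles and Haeupler~\cite{CGH} protect asynchronous protocols against a bounded fraction of corruptions. The model with private channels and an unknown number of flips is due to Dani et al.~\cite{DHMSY}, who treat two parties and show that privacy is necessary. Later two-party results concern a single message~\cite{ADHS18}, erasures~\cite{GI}, and exponentially small failure probability~\cite{FGG}.

The closest work is~\cite{ADHS}. A conference version appeared as~\cite{ADHS20}; our comparisons are with the arXiv text. We keep its outline. Rounds grow logarithmically with time, the receiver supplies a random key on request, silence acknowledges a transmission, and random noise asks for it again. The union bound over rounds and the charging of spoiled rounds to the adversary also come from there. So do the ideas of recognizing silence by bit alternations and of passing additive noise through a linear decoder.

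\paragraph{Codes and Authentication}
Our tag, message times key, is the one used in the SPDZ protocol~\cite{SPDZ}. Additive tampering with messages and keys was studied by Cramer et al.~\cite{CDFPW}, who introduced AMD codes. Lemma~\ref{lem:slot} combines three standard tools: Varshamov's bound~\cite{Var}, decoding by coset leaders~\cite{Sle}, and differential encoding. Labelling data by its position in a stream comes from TCP~\cite{CK}. Lemma~\ref{lem:path} is a delay-sequence argument of the kind used in packet routing~\cite{Upf}. Our contribution is to show that these simple parts are enough.

\subsection{Formal Model}\label{sec:model}

We use the model of~\cite{ADHS}, and spell out the notions of termination and latency that are implicit there. Logarithms are to base $2$.

\paragraph{Asynchrony of $\pi$}
Each user $u$ runs an automaton $\pi_u$. At the start, and after each message delivered to it, $\pi_u$ issues finitely many messages to neighbors and may then terminate. Messages are nonempty bit strings whose ends the recipient can recognize, for instance because they come from a prefix-free language. We fix the inputs and any random bits of $\pi$.

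An execution is \emph{complete} if, for every issued message, eventually the message is delivered or its recipient terminates. We call $\pi$ \emph{terminating} if every complete execution is finite and ends with all automata terminated. The transcripts of these executions are the \emph{valid} ones. If a transcript consists of $M$ issued messages with $L$ bits in all, then $\alpha=L/M$. We ignore the case $L=0$, in which everybody stops at once.

\paragraph{Synchrony of $\pi'$}
The users share a clock and have private random bits. Local computation is instantaneous. A channel carries one bit per time step, in either direction. As in~\cite{ADHS}, each ordered pair of neighbors has its own channel, which we call a \emph{link}. One channel can serve as both links of an edge by alternating whole slots (Section~\ref{sec:notation}), which doubles the running time.

\paragraph{Silence on the channel}
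A step in which neither user transmits is \emph{silent}, and costs the users nothing. The adversary chooses, free of charge, the first bit received in each stretch of silent steps. Each later bit of the stretch equals the preceding one, unless she spends a flip to change it.

\paragraph{Communication paths}
A \emph{communication path} $p$ is a sequence of messages $m_1,\dots,m_h$ in which each $m_{i+1}$ either is issued by the recipient of $m_i$ after receiving $m_i$, or comes after $m_i$ on the same link. Even without noise these messages must be transmitted one after another. So the \emph{latency} of $p$ is $\Lambda_p=\sum_i|m_i|$ time steps, and $\alpha_p=\Lambda_p/h$.

\subsection{Overview of Our Result}

We first turn each link into a channel for elements of a finite field. Silence is the element $0$, and all the adversary can do is add an offset to each element. A nonzero offset costs her a constant fraction of the bits used to send an element.

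Suppose Alice has an element $a$ for Bob. Bob sends a random challenge $x$, and Alice returns $a$ and $ax$. If these three elements are shifted by $e_2,e_3,e_4$, then Bob's check of the product reads
\[
a(x+e_2)+e_4=(a+e_3)x,\qquad\text{that is,}\qquad e_3x=ae_2+e_4 .
\]
If $a$ was altered, then $e_3\ne0$, and at most one $x$ passes. This holds whether or not the challenge arrived intact. It also holds for $a=0$, which is the case of a message forged on a silent channel. Alice therefore has nothing to authenticate, and we need neither AMD codes nor a key for her.

Finally, each $a$ says which bits occupy certain positions of Alice's outgoing stream. Receiving it twice does no harm, so repetitions and long messages need no special treatment.

\subsection{Rate and Latency}\label{sec:rate}

When $T\le L$, item~2 says that $\pi'$ sends $O(1+\frac1\alpha\log(nL/\delta))$ bits per bit of $\pi$. This is a constant once $\alpha=\Omega(\log(nL/\delta))$.

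The latency bound in~\cite{ADHS} is argued by applying the bit count to a single path. The average that arises in this way is $\alpha_p$, although $\alpha$ is printed. The two agree when all messages have the same length. The printed formula also follows from ours if $\Lambda_p$ is taken to allow each message $m$ at least $\max(|m|,\alpha)$ steps. (It also places $T_p$ inside the factor multiplying $\Lambda_p$, which only weakens the bound.)

Without some such convention the printed bound is false. Take a line of $h$ edges, and attach $h$ leaves to its first user. This user sends an $h$-bit message to each leaf, and one bit that is relayed down the line. Let $T=0$ and $\delta=2^{-h}$. Then $\alpha=(h+1)/2$ and $\log(nL/\delta)=O(h)$, and every path has at most $h$ bits, so the printed bound is $O(h)$. But in the algorithm of~\cite{ADHS}, as in ours, each of the $h$ hops takes at least $\log(1/\delta)=h$ steps.

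\subsection{Paper Organization}

Section~\ref{sec:alg} describes the compiler, and Section~\ref{sec:analysis} proves Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} lists two open questions.

\section{Our Algorithm}\label{sec:alg}

\subsection{Notation and Definitions}\label{sec:notation}

Time is divided into rounds $r=1,2,\dots$. Let
\[
b_r=\lceil\log(2nr/\delta)\rceil ,
\]
and let $K_r$ be the field with $2^{3b_r}$ elements. Round $r$ consists of five \emph{slots} of $24b_r+1$ steps each, so it lasts at most $125b_r$ steps. In each slot only one end of a link may transmit. A round is \emph{clean} on a link if it contains at most $b_r$ flips on that link, and \emph{noisy} otherwise.

\paragraph{Sending a Field Element}
All transmissions use the following scheme.

\begin{lemma}\label{lem:slot}
Elements of $K_r$ can be sent, one per slot, so that the receiver hears $z+e$, where $z$ is the element sent, or $z=0$ if the sender is silent. The \emph{offset} $e$ depends only on the flips in the slot and on whether the sender is silent. In a clean round, $e=0$.
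\end{lemma}

\begin{proof}
Let $k=3b_r$, and write $\wt$ for Hamming weight. For a uniformly random $\F_2$-linear map $E:K_r\to\F_2^{8k}$ and a fixed $z\ne0$, Markov's inequality gives
\[
\Pr[\wt(E(z))\le2k]\le4^k\,\mathbb{E}\big[2^{-\wt(E(z))}\big]=4^k(3/4)^{8k}<2^{-k}.
\]
So we can fix $E$ with $\wt(E(z))>2k$ for all $z\neq0$. In each coset of its image, fix a vector of least weight, the \emph{leader}. Every vector $v$ is uniquely the sum of a leader and some $E(z)$; put $D(v)=z$. Then $D(E(z)+d)=z+D(d)$ for all $z$ and $d$. If $\wt(d)\le k$, then all other vectors in the coset of $d$ have weight above $k$, so $D(d)=0$.

To send $z$, transmit the $8k+1$ bits that start with $0$ and whose consecutive XORs form $E(z)$. The receiver applies $D$ to the consecutive XORs of the bits he receives. These XORs form a vector $E(z)+d$. If the sender transmits, $d$ consists of the consecutive XORs of the flip pattern. If the sender is silent, then $E(z)=0$ and $d$ is the flip pattern without its first entry, whatever the adversary's free bit may be. Thus $e=D(d)$. In a clean round $\wt(d)\le2b_r\le k$, so $e=0$.
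\end{proof}

\paragraph{Streams and Pieces}
Consider the link from a user Alice to a user Bob. Its \emph{stream} $S$ is the concatenation of the messages that Alice's automaton has so far issued to Bob. Alice keeps a pointer $j$ into $S$, initially $0$. Bob keeps a copy $S'$, initially empty. The link is \emph{busy} in a round if $j<|S|$ at the start of that round, and \emph{idle} otherwise.

A \emph{piece} for round $r$ is a pair $(i,s)$, where $0\le i<rb_r$ and $s$ is a nonempty string of at most $b_r$ bits. Since $4r\le2^{b_r}$, there are fewer than $rb_r2^{b_r+1}\le2^{3b_r-1}$ pieces. We identify them with distinct nonzero elements of $K_r$. Bob \emph{records} $(i,s)$ by writing $s$ into positions $i+1,\dots,i+|s|$ of $S'$.

On a busy link let $a=(j,s)$, where $s$ consists of the $\min(b_r,|S|-j)$ bits of $S$ after position $j$. This is a piece, because $j$ will grow by at most $b_r$ in each of the first $r-1$ rounds. On an idle link let $a=0$.

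\subsection{Algorithm Overview}

In every round, each link runs Algorithm~\ref{alg:round}. Alice takes part only if the link is busy. Bob takes part only if his automaton has not terminated. A user who is not taking part is silent and changes nothing.

\begin{algorithm}[H]
\caption{Round $r$ on the link from Alice to Bob, one line per slot.}\label{alg:round}
Alice draws $\rho$, and Bob draws $x$ and $\sigma$, independently and uniformly from $K_r\setminus\{0\}$.
\begin{enumerate}
\item \emph{Knock.} Alice sends $\rho$. If Bob hears $0$, he takes no further part in the round.
\item \emph{Challenge.} Bob sends $x$. Alice hears $x'$.
\item \emph{Piece.} Alice sends $a$. Bob hears $a'$.
\item \emph{Tag.} Alice sends $ax'$, transmitting even if this is $0$. Bob hears $t$.
\item \emph{Complaint.} If $t=a'x$, Bob \emph{accepts}: he records $a'$ if it is a piece, and in any case stays silent. If $t\ne a'x$, he sends $\sigma$. If Alice hears $0$, she \emph{advances}: $j\gets j+|s|$.
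\end{enumerate}
\end{algorithm}

\subsection{Failure Events}

Fix a link, a round, and the history before that round. This determines $a$ and whether Alice transmits, and hence the offsets $e_1,e_3,e_4$ of her three slots. Let $e_2$ and $e_5$ be the offsets that slots 2 and 5 have if Bob transmits in them. None of these values depends on $\rho,x,\sigma$, which we regard as drawn even when they are not used. There are three failure events.
\begin{enumerate}
\item \emph{Lost knock:} $\rho+e_1=0$.
\item \emph{Forgery:} $e_3\ne0$ and $e_3x=ae_2+e_4$.
\item \emph{Lost complaint:} $\sigma+e_5=0$.
\end{enumerate}

\subsection{The protocol $\pi'$}

\begin{algorithm}[H]
\caption{The protocol $\pi'$ at user $u$.}\label{alg:main}
Start $\pi_u$. Whenever it issues a message, append the message to the stream of its link. For $r=1,2,\dots$:
\begin{enumerate}
\item If $\pi_u$ has terminated and all outgoing links are idle, stop and output the transcript of $\pi_u$.
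\item Run Algorithm~\ref{alg:round} on all links in parallel, as Alice on outgoing links and as Bob on incoming ones.
\item Deliver to $\pi_u$ the messages newly completed in the copies $S'$, in stream order on each link, until none is left or $\pi_u$ has terminated.
\end{enumerate}
\end{algorithm}

\section{Analysis}\label{sec:analysis}

\subsection{Probability of Failure}

\begin{lemma}\label{lem:fail}
With probability at least $1-\delta$, no failure event ever occurs.
\end{lemma}

\begin{proof}
Condition on any failure-free history before round $r$. Each failure event requires one of $\rho,x,\sigma$ to take a single predetermined value. So on a given link, round $r$ has a failure with probability at most
\[
\frac3{2^{3b_r}-1}\le\frac4{2^{3b_r}}\le\frac{\delta}{2n^2r^2}.
\]
There are fewer than $n^2$ links, and $\sum_r r^{-2}<2$. Hence the probability that there is a first failure is at most $\delta$.
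\end{proof}

From now on we assume that no failure event occurs.

\subsection{Correctness}

\begin{lemma}\label{lem:round}
The following hold on every link in every round.
\begin{enumerate}
\item[(a)] If Bob accepts, then $a'=a$.
\item[(b)] If Alice advances and Bob's automaton has not terminated, then Bob accepts.
\item[(c)] In a clean round, Alice advances if the link is busy, and no bits are sent if it is idle.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Bob accepts only after sending $x$. On a busy link he then hears $a'=a+e_3$ and $t=a(x+e_2)+e_4$. The same formulas hold on an idle link, where $a=0$. So $t=a'x$ means $e_3x=ae_2+e_4$. As there is no forgery, $e_3=0$.

(b) The knock is not lost, so Bob takes part in the whole round. If he did not accept, he would complain, and Alice would hear $\sigma+e_5\ne0$.

(c) All offsets are $0$. On an idle link Bob hears no knock, so nobody transmits. On a busy link, either Bob's automaton has terminated or he finds $t=ax=a'x$. In both cases he is silent in slot~5, and Alice advances.
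\end{proof}

\begin{lemma}\label{lem:correct}
The protocol $\pi'$ simulates a complete execution of $\pi$. If this execution has $L$ bits, all users stop within $L+T$ rounds.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:round}(a,b) and induction on rounds, $S'$ is always a prefix of $S$, and $|S'|\ge j$ until Bob's automaton terminates. So only issued messages are delivered, in order and at most once each. Moreover, by the end of the round in which $j$ reaches the end of a message, that message has been delivered or its recipient has terminated.

Only finitely many rounds are noisy, so by Lemma~\ref{lem:round}(c) the pointer eventually reaches the end of every message. The execution is therefore complete. Hence it is finite, all automata terminate, all links become idle, and all users stop.

Suppose that every link is idle in some round. By Lemma~\ref{lem:round}(a), nothing is recorded, delivered or issued from that round on. So the execution was already over, and everyone has stopped by the start of that round. Thus each round before the last user stops has a busy link. On this link the pointer advances or a bit is flipped. The first happens in at most $L$ rounds, and the second in at most $T$.
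\end{proof}

\subsection{Resource Costs}

Let $\lambda=b_{L+T}$. By Lemma~\ref{lem:correct}, $b_r\le\lambda$ throughout the run. In a round in which a link is busy, it \emph{serves} the message that contains bit $j+1$ of its stream, where $j$ is the pointer at the start of the round. Let $\tau(m)$ be the total duration of the rounds in which message $m$ is served. Let $T(m)$ be the number of flips on its link in those rounds. No flip is counted for two messages.

\begin{lemma}\label{lem:message}
Every message $m$ satisfies $\tau(m)\le125\,(|m|+\lambda+T(m))$.
\end{lemma}

\begin{proof}
We sum $b_r$ over the rounds in which $m$ is served. The noisy rounds contribute at most $T(m)$. In each clean round Alice advances. If she does not reach the end of $m$, then she moves over exactly $b_r$ bits of $m$, because all of $m$ is already in the stream. Such rounds contribute at most $|m|$. At most one round remains, and it contributes at most $\lambda$.
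\end{proof}

\begin{lemma}\label{lem:path}
If $m$ is served in round $r$, there is a communication path ending in $m$ such that each of the rounds $1,\dots,r$ serves some message of the path.
\end{lemma}

\begin{proof}
We use induction on $r$. For $r=1$, take $m$ alone. Let $r>1$. If the link of $m$ was busy in round $r-1$, put $m'=m$. Otherwise $m$ was issued at the end of round $r-1$, on delivery of a message $m'$ whose last bit was recorded in that round.

In both cases the link of $m'$ was busy in round $r-1$, and its pointer started that round short of the end of $m'$. (In the second case this is Lemma~\ref{lem:round}(a).) So this link served a message $m''$ that equals $m'$ or comes before it. Take the path for $m''$ and round $r-1$, and append $m'$ and then $m$, omitting repetitions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:fail}, with probability at least $1-\delta$ no failure event occurs. Item~1 is then Lemma~\ref{lem:correct}.

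For item~2, the bits sent on busy links number at most $\sum_m\tau(m)$. On an idle link, a clean round costs nothing, and a noisy round costs at most $125$ bits per flip. By Lemma~\ref{lem:message}, the total is at most $125(L+M\lambda+T)$. Now
\[
\lambda\le2+\log\frac{nL}{\delta}+\log\Big(1+\frac TL\Big)\le3\log\frac{nL}{\delta}+\frac{2T}{L}.
\]
Since $M=L/\alpha\le L$, the total is at most $375\,\big(L+\frac L\alpha\log\frac{nL}{\delta}+T\big)$.

For item~3, the last round has a busy link, as shown in the proof of Lemma~\ref{lem:correct}. Apply Lemma~\ref{lem:path} to the message it serves. This gives a path $p$, with $\Lambda_p/\alpha_p$ messages, such that the running time is at most
\[
\sum_{m\in p}\tau(m)\le125\Big(\Lambda_p+\frac{\Lambda_p}{\alpha_p}\lambda+T_p\Big).
\]
Since $\lambda\le3\log(n(L+T)/\delta)$, this is the stated bound.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

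We have reproved the theorem of Aggarwal, Dani, Hayes and Saia, with the latency bound stated for the average message length on each path. Correctness rests on one linear equation, and both resource bounds follow from one estimate for a single message.

Two questions remain. First, can the logarithmic cost per message be removed? For two parties and a protocol of known length, $O(L+T)$ bits suffice~\cite{FGG}. Second, can the logarithmic delay be paid once per path instead of once per message, without increasing the communication?

\end{document}
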